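# Convex Quadratic Optimization with Node and Edge Indicators Over Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic optimization over a tree when indicator variables are attached to the edges as well as the nodes. Edge indicators model jumps. They make the problem non-submodular, and each of them can nearly double the number of pieces in a parametric dynamic program. We prove that the number of pieces is nevertheless $\mathcal O(n^2)$, and that this order is attained. The result is an exact $\mathcal O(n^3)$ algorithm which, to our knowledge, is also the first polynomial algorithm for the weak membrane (discrete Mumford–Shah) model on trees. The bound on the number of convex pieces holds for general truncated convex costs. We then classify all even, monotone, continuous, piecewise quadratic edge penalties. Truncated convex penalties are solvable in polynomial time, convex penalties continued by concave piecewise linear tails are solvable in quasi-polynomial time, and all others are NP-hard.

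## 1 Introduction

Let $T=(N,E)$ be a tree with $n$ nodes. For $a,w>0$ and $\lambda,\gamma\ge0$, consider the mixed-integer quadratic program

$$
\begin{aligned}
\min_{x,d,z,s}\quad&\sum_{v\in N}\big(a_vx_v^2+c_vx_v+\lambda_vz_v\big)+\sum_{e=uv\in E}\big(w_e(x_u-x_v-d_e)^2+\gamma_es_e\big)\\
\text{s.t.}\quad&x_v(1-z_v)=0,\quad d_e(1-s_e)=0,\quad z\in\{0,1\}^N,\quad s\in\{0,1\}^E .
\end{aligned}\tag{1}
$$

Setting $s_e=1$ permits an arbitrary jump across $e$ at the price $\gamma_e$.

Bhathena, Fattahi, Gómez and Küçükyavuz [2] solve, in $\mathcal O(n^2)$ time, the problem with node indicators and a positive definite Hessian $Q$ supported on a tree. That is the case of (1) in which jumps are forbidden. Indeed, eliminating leaves from $Q-\epsilon I\succ0$ writes its quadratic form as one square per edge and one square at the root. Rescaling the variables turns the edge squares into squared differences.

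After $d,z,s$ are projected out, (1) is an instance of

$$
\min_{x\in\mathbb R^N}\ \sum_{v\in N}\sum_{j\in J_v}\min\{h_j(x_v),\lambda_j\}+\sum_{e=uv\in E}\min\{h_e(x_u-x_v),\lambda_e\},\tag{2}
$$

where every $h$ is convex and every $\lambda$ lies in $\mathbb R\cup\{+\infty\}$. A node may carry several terms, and an edge carries one. Let $m$ be the total number of terms. We prove the following.

- The optimal cost of (2), as a function of the root variable, is the minimum of at most $4m^2$ convex functions (Theorem 1). Quadratic growth already occurs in (1) (Proposition 1).
- Problem (1) can be solved in $\mathcal O(n^3)$ operations. Problem (2) can be solved exactly in polynomial time for rational piecewise quadratic data (Theorem 2).
- Apart from one family that is solvable in quasi-polynomial time, every other even, monotone, continuous, piecewise quadratic edge penalty makes the problem NP-hard (Theorem 3).

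The algorithms need no assumption on degrees, conditioning or margins.

### 1.1 Gaussian hidden Markov models with level shifts

The application in [2] is the recovery of a sparse hidden state from observations with outliers. Its Gaussian transitions charge a sudden change of level quadratically, so the estimate spreads such a change over many periods. Allowing occasional arbitrary innovations leads to

$$
\min_x\ \sum_{t,k}\min\Big\{\frac{(y_{k,t}-x_t)^2}{\nu_t^2},\mu_{k,t}\Big\}+\sum_t\min\Big\{\frac{(x_t-x_{t-1})^2}{\sigma_t^2},\gamma_t\Big\}+\sum_t\lambda_t\mathbb 1_{x_t\ne0}.
$$

This estimator accounts for outliers, level shifts and inactivity together. It has the form (2), as does its version for a process that branches along a lineage or a river network. With untruncated quadratic node terms, (2) includes the weak membrane model [4]. With $h_e$ finite only at zero, it includes the Potts model.

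### 1.2 Related work

Sums of truncated convex functions are NP-hard to minimize in general [1]. On a path with convex node terms, one can enumerate the segments between consecutive jumps; see [4,17]. Dynamic programs that propagate piecewise quadratic functions along a path handle jumps together with outliers [8] or with a drifting mean [14]. On a tree the segments become connected subtrees, of which there can be exponentially many.

Apart from [2], the closest works are [11] and [13]. Kolmogorov, Pock and Rolinek [11] pass piecewise linear messages on trees and note that they have no polynomial bound for truncated total variation. Kuric, Ahmetspahic and Pock [13] treat piecewise quadratic costs, with an exponential worst-case bound in the nonconvex case. In the piecewise linear setting of [11] the variables can be restricted to the input breakpoints, but quadratic costs allow no such restriction. Submodular minimization [10] does not apply, since $\min\{(x_u-x_v)^2,\gamma\}$ is not submodular.

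The Hessian of (1) is supported on a graph of treewidth two, and it has bandwidth two when $T$ is a path. Quadratic optimization with indicators is NP-hard at bandwidth two [7], and box-constrained quadratic programming is NP-hard at treewidth two [6]. The guarantees of the exact algorithm for bounded treewidth in [3] depend on volume growth and a margin parameter.

We use several classical ideas: monotone minimizers [18], Davenport–Schinzel sequences [15] and heavy paths [16]. Splitting a formula at an inner gate comes from formula balancing [5]. Our hardness proof encodes a subset sum in switching linear dynamics, as Lerner and Parr [9] did for hybrid Bayesian networks. The new ingredients are the invariant in Definition 2 and its sharp analysis.

### 1.3 Preliminaries and notations

We assume that (2) is feasible and that each node has at least one term, possibly zero. Every $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and bounded below. Edge functions also satisfy $h_e(t)\to+\infty$ as $|t|\to\infty$.

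The function $\delta_I$ is $0$ on $I$ and $+\infty$ elsewhere, so a node indicator is the term $\min\{\delta_{\{0\}},\lambda\}$. A convex function is *PLQ* if its domain is a closed interval on which it is continuous and has finitely many pieces of degree at most two. It is *rational* if its coefficients and breakpoints are.

The *smoothing* of $f$ by an edge function $h$ is
$$(f\,\square\,h)(\alpha)=\inf_\xi\{f(\xi)+h(\alpha-\xi)\}.$$
If $f$ is lower semicontinuous and bounded below, then so is $f\,\square\,h$. Wherever it is finite, the minimizers form a nonempty compact set. Smoothing preserves convexity.

We root $T$. As in [2], $\mathrm{par}(u)$ denotes the neighbors of $u$ that are farther from the root. The *parametric cost* $f_u(\alpha)$ is the optimal value of (2) on the subtree rooted at $u$, subject to $x_u=\alpha$.

A *change* in a sequence is a pair of consecutive unequal entries. We use the following standard fact [15].

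**Lemma 1.** *A sequence with $D\ge1$ distinct entries and no subsequence $a,b,a,b$ with $a\ne b$ has at most $2D-2$ changes.*

## 2 Dynamic programming over trees

Once $x_u$ is fixed, the subtrees at the nodes of $\mathrm{par}(u)$ are independent. Hence

$$
f_u=\sum_{j\in J_u}\min\{h_j,\lambda_j\}+\sum_{v\in\mathrm{par}(u)}\min\big\{f_v\,\square\,h_{uv},\ \lambda_{uv}+\inf f_v\big\}.\tag{3}
$$

We call the summand for $v$ the *message* from $v$.

In [2], each edge adds at most two pieces. In (3), the truncation can insert a new piece between every two adjacent local minima. The direct bound is therefore exponential in the height of the tree. The next result shows that this doubling can occur at every level of a balanced tree.

**Proposition 1.** *For every $k\ge0$, there is an instance of (1) with $\lambda=0$ on the complete binary tree with $n=2^{k+1}-1$ nodes whose root cost is not the minimum of fewer than $(n+1)^2/6$ convex functions.*

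*Proof.* Call $f$ *$(Z,\epsilon)$-sharp* if $f\ge0$ everywhere, $f\le\epsilon$ on $Z$, and $f\ge2$ at distance at least $\epsilon$ from $Z$. Put
$$K_0=1,\qquad K_{k+1}=4K_k-1,\qquad Z_k=\{0,4,\dots,4(K_k-1)\}.$$
We claim that, for every $\epsilon>0$, some instance of height $k$ has a $(Z_k,\epsilon)$-sharp root cost, up to an additive constant. For $k=0$, take $2\alpha^2/\epsilon^2$.

Let $f$ be $(Z_k,\epsilon)$-sharp, and put $\mu(\alpha)=\min\{\operatorname{dist}(\alpha,Z_k)^2,2\}$. Through an edge with cost $\min\{t^2,2\}$, the message from $f$ is at most $\mu+\epsilon$. It is at least
$$\min\{(\operatorname{dist}(\alpha,Z_k)-\epsilon)_+^2,\,2\}\ge\mu(\alpha)-3\epsilon.$$

Attach this instance and its translate by $2$ to a new root. Let $Z'=\{0,1,\dots,4K_k-2\}$ and $g(\alpha)=\mu(\alpha)+\mu(\alpha-2)$. Then $g$ is the minimum of the functions
$$4,\qquad 2+(\alpha-p)^2,\qquad 2+(\alpha-q)^2,\qquad \tfrac12(p-q)^2+2\big(\alpha-\tfrac{p+q}2\big)^2$$
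over $p\in Z_k$ and $q\in Z_k+2$. Since $|p-q|$ is either $2$ or at least $6$, we obtain
$$g=2\ \text{ on }Z',\qquad g(\alpha)\ge2+\min\{\operatorname{dist}(\alpha,Z')^2,2\}.$$

Give the new root a term $a\alpha^2$, with $a>0$, that is at most $\epsilon$ on $Z'$. Its cost $f'$ satisfies $f'\ge g-6\epsilon$ everywhere and $f'\le2+3\epsilon$ on $Z'$. For $0<\epsilon'\le1$ and $\epsilon=\epsilon'^3/18$, the function $2(f'-2+6\epsilon)/\epsilon'^2$ is therefore $(Z',\epsilon')$-sharp. Rescaling the objective and stretching all variables by $4$ proves the claim.

For $\epsilon<1$, a convex function above $f$ cannot agree with $f$ at two points of $Z_k$, because $f\ge2$ somewhere between them. Finally, $K_k=(2\cdot4^k+1)/3>(n+1)^2/6$. ∎

Section 3 shows that no tree is worse than this example by more than a constant factor. Section 4 treats other edge penalties.

## 3 Parametric algorithm

The reason that doubling cannot continue along a long path is as follows. All pieces inserted by one truncation belong to the same convex function. A later truncation cannot place its constant between two surviving pieces of a convex function. Those pieces must first become different functions, which requires breakpoints from another subtree. The following definitions record this information.

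**Definition 1.** A *formula* is a rooted binary tree whose inner vertices are *sum gates* and *cap gates*. One input of each cap gate is a distinguished leaf, its *constant*. The other input is its *argument*. The *size* of a formula is its number of leaves. A *selection* is obtained by starting at the root and taking both inputs of every sum gate reached and exactly one input of every cap gate reached.

Recursion (3) defines a formula of size at most $2m$. Each $h_j$ is a leaf, each finite truncation is a cap gate, and sums are formed two terms at a time. The number $\lambda_{uv}+\inf f_v$ is treated as a constant. Smoothing changes the function on a wire but creates no gate.

Evaluating the recursion along a selection $\sigma$ gives a convex function $F_\sigma$. Sums and smoothing distribute over minima, so every intermediate function in (3) equals $\min_\sigma F_\sigma$, taken over the selections of its formula.

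**Definition 2.** A sequence of selections $\sigma_1,\dots,\sigma_p$ is *admissible* if there are no indices $i<j<k$ and cap gate $g$ such that

1. $\sigma_i$ and $\sigma_k$ contain the argument of $g$ and agree on the subformula rooted there, and
2. $\sigma_j$ contains the constant of $g$.

**Definition 3.** A *chart* of an intermediate function $f$ is a partition of $\mathbb R$ into nonempty intervals $I_1<\dots<I_p$, together with an admissible sequence $\sigma_1,\dots,\sigma_p$ such that $\sigma_i\ne\sigma_{i+1}$ and $f=F_{\sigma_i}$ on $I_i$. An interval may be a single point. The functions $F_{\sigma_i}$ are the *labels* of the chart.

The algorithm rests on two propositions, proved in Sections 3.2 and 3.3.

**Proposition 2.** *Charts of the operands yield a chart of a sum, of a truncation by a constant, and of a smoothing. For rational PLQ labels, each construction takes time polynomial in the encoding length of its input. Every new endpoint is then a breakpoint of a label or a crossing point of two quadratic pieces.*

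**Proposition 3.** *An admissible sequence for a formula of size $r$ contains at most $r^2$ distinct selections and has at most $2r^2-2$ changes.*

### 3.1 Tree graphs

A leaf has a chart with one interval. Applying Proposition 2 throughout (3), and then Proposition 3, gives our main structural result.

**Theorem 1.** *Every parametric cost of (2), and every intermediate function in (3), is the minimum of at most $4m^2$ convex functions $F_\sigma$ and has a chart with fewer than $8m^2$ intervals.*

> **Algorithm 1** (Parametric algorithm with edge indicators)
>
> 1. Visit the nodes from the leaves to the root. At each node $u$:
>    - for each $v\in\mathrm{par}(u)$, compute $\min f_v$, smooth $f_v$ by $h_{uv}$, and truncate at $\lambda_{uv}+\min f_v$;
>    - add these messages and the terms of $u$ to obtain $f_u$.
> 2. Minimize the cost at the root.
> 3. Trace the choices back to determine which terms are truncated, and recover $x^\star$.

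Call an instance *quadratic* if every edge function is a strictly convex quadratic, and every node term is either a node indicator or has a quadratic $h_j$. Problem (1) and the model of Section 1.1 are quadratic instances.

**Theorem 2.** *For rational PLQ data, Algorithm 1 solves (2) exactly in time polynomial in the input length. For quadratic instances, it can be implemented with $\mathcal O(m^3)$ arithmetic operations, comparisons and square roots. In particular, (1) can be solved in $\mathcal O(n^3)$ operations.*

*Proof.* Let $L$ be the input length. There are $\mathcal O(m)$ operations on charts, and each chart has $\mathcal O(m^2)$ intervals. By Proposition 2, it suffices to bound the encoding length of a label.

The subdifferential graph of a convex PLQ function is a monotone polygonal curve. Sums add these curves vertically, and smoothing adds them horizontally. In both cases the numbers of corners at most add, so each label has $\mathcal O(L)$ pieces.

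Represent the line through a segment by an integer coefficient vector. Each line of the result is either inherited or given by a bilinear expression in one line from each operand. Bit lengths thus add, up to a constant per operation, and remain polynomial because the formula is a tree. The additive constants of the pieces also have polynomial length. Indeed, $F_\sigma(\alpha)$, including the constants $\min f_v$ that it uses, is the optimal value of a convex quadratic program formed from $\alpha$ and the input.

For step 3, take the selection at a minimizer of the root cost. Repeat this in every subtree that the selection cuts off. This fixes the branch of each truncation and leaves a convex PLQ problem. That problem is a convex quadratic program of polynomial size and can be solved exactly [12].

For quadratic instances, write $f_v=\tilde f_v+\lambda\mathbb 1_{\alpha\ne0}$, separating the node's own indicator. Each label of $\tilde f_v$ or of a message is a single convex quadratic. By Theorem 1, these functions have $\mathcal O(m^2)$ maximal quadratic pieces, and we store only those. Sums, truncations and minimizations take linear time in the number of pieces. For $h(t)=wt^2+bt+c$,
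$$(f_v\,\square\,h)(\alpha)=h(\alpha)-\big(f_v+w(\cdot)^2\big)^*(2w\alpha+b),$$
where $*$ denotes the Fenchel conjugate.

The breakpoint algorithm of [2, Section 3.4] conjugates, in linear time, a continuous piecewise quadratic function that is the minimum of its strongly convex pieces, with or without an added indicator. The function $\tilde f_v+w(\cdot)^2$ is of this kind. Each operation therefore costs $\mathcal O(m^2)$. Given $x_u^\star$, the value $x_v^\star$ for $v\in\mathrm{par}(u)$ is recovered by one scan of $f_v$. ∎

### 3.2 Properties of charts

Deleting entries, or repeating entries in place, preserves admissibility. So does *restriction* to a subformula, which keeps the selections containing its root and discards their other parts.

*Proof of Proposition 2.* In each construction we finish by merging adjacent intervals with equal selections.

*Sum.* Take the common refinement of the two partitions and pair the selections. Each cap gate lies in one operand, and the restriction to that operand is its old sequence with repetitions. Hence the new sequence is admissible.

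*Truncation at $C$.* Keep $\sigma_i$ on $I_i\cap\{F_{\sigma_i}<C\}$, which is an interval. Choose the constant everywhere else. The old cap gates still satisfy Definition 2.

For the new gate, suppose that the same selection $\sigma$ is kept at $\alpha_1<\alpha_2$. By convexity, $f\le F_\sigma<C$ on $[\alpha_1,\alpha_2]$. The constant is therefore not chosen between these points.

*Smoothing by $h$.* Where $(f\,\square\,h)(\alpha)$ is finite, let $\xi(\alpha)$ be the smallest minimizer. This map is nondecreasing. Otherwise there are $\alpha<\alpha'$ with $\xi'=\xi(\alpha')<\xi=\xi(\alpha)$, and convexity gives
$$h(\alpha-\xi')+h(\alpha'-\xi)\le h(\alpha-\xi)+h(\alpha'-\xi').$$
Adding $f(\xi)+f(\xi')$ shows that $\xi'$ is also optimal for $\alpha$, a contradiction.

Define $i(\alpha)$ by $\xi(\alpha)\in I_{i(\alpha)}$. Then $i(\alpha)$ is nondecreasing, and $F_{\sigma_{i(\alpha)}}\square\,h$ agrees with $f\,\square\,h$ at $\alpha$. Where $f\,\square\,h=+\infty$, every smoothed label agrees with it, so we may extend $i(\cdot)$ monotonically. The new sequence is a subsequence of the old one and is admissible.

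*Computation.* The first two constructions only require comparisons between roots of rational quadratics. For the third, compute all functions $F_{\sigma_i}\square\,h$. Their breakpoints and pairwise crossings divide $\mathbb R$ into polynomially many points and open intervals, on each of which their order is constant. Scan these cells from left to right. In each cell, choose the smallest minimizing index that is at least the previous choice. By induction, this index exists and is at most $i(\alpha)$ for every $\alpha$ in the cell. The scan thus produces a chart. ∎

### 3.3 Counting selections

This section proves Proposition 3. The argument is purely combinatorial.

**Lemma 2.** *An admissible sequence with $D\ge1$ distinct selections has at most $2D-2$ changes.*

*Proof.* If $\sigma\ne\sigma'$, there is a cap gate that both contain and at which they choose different inputs. If $\sigma$ chooses the argument, the pattern $\sigma,\sigma',\sigma$ is forbidden. If $\sigma'$ does, the pattern $\sigma',\sigma,\sigma'$ is forbidden. Lemma 1 therefore applies. ∎

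Starting at the root, descend to a larger input of each sum gate and to the argument of each cap gate. Number the resulting path $g_0,\dots,g_p$ from its leaf to the root. Let $n_j$ be the size of the subformula at $g_j$, and let $l_j$ be the size of the input of $g_j$ that is off the path. Then
$$n_0=1,\qquad n_j=n_{j-1}+l_j,\qquad 1\le l_j\le n_{j-1}.\tag{4}$$
Let $M_j$ be the largest number of distinct selections in an admissible sequence for the subformula at $g_j$.

**Lemma 3.** *Suppose Proposition 3 holds for all sizes less than $n_p$. Then, for $1\le k\le j\le p$,*
$$M_j\le2M_{k-1}+2\sum_{i=k}^jl_i^2+(n_j-n_k)^2.$$

*Proof.* Fix an admissible sequence for $g_j$. First consider the subsequence of selections that contain $g_k$. Such a selection is determined by its restrictions to $g_k$ and to the off-path inputs of the sum gates among $g_{k+1},\dots,g_j$. The restriction to the off-path input of $g_i$ changes at most $2l_i^2-2$ times.

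If $g_k$ is a sum gate, the restriction to $g_k$ changes at most $(2M_{k-1}-2)+(2l_k^2-2)$ times. If it is a cap gate, the restriction has at most $M_{k-1}+1$ distinct entries and changes at most $2M_{k-1}$ times. In either case, the subsequence has at most $2M_{k-1}+2\sum_{i=k}^jl_i^2$ distinct entries.

Now consider the selections that avoid $g_k$. If there are any, let $g_i$ be the lowest cap gate on the path with $i>k$. Each of these selections that contains $g_i$ chooses its constant. They therefore form an admissible sequence for the formula in which $g_i$ is replaced by a leaf. That formula has size $n_j-n_i+1\le n_j-n_k$, which gives the last term. ∎

It remains to choose $k$ well. Set $D_0=1$. For $j\ge1$ and $\tau\ge0$, define
$$
X_j(\tau)=\min_{1\le k\le j}\Big\{2D_{k-1}+2\sum_{i=k}^jl_i^2+(n_j-n_k)^2+2\tau(n_j-n_k)\Big\},\qquad D_j=X_j(0).\tag{5}
$$
The parameter $\tau$ anticipates the size that will be added above $g_j$. Each $X_j$ is concave and nondecreasing. For $j\ge2$, separating the choice $k=j$ from the others gives
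$$X_j(\tau)=\min\big\{2D_{j-1}+2l_j^2,\ \ X_{j-1}(\tau+l_j)+2\tau l_j+3l_j^2\big\}.\tag{6}$$

**Lemma 4.** *If $D_i\le n_i^2$ for all $i<j$, then $X_j(\tau)\le D_j+\frac32n_j\tau$.*

*Proof.* Let $k$ attain $D_j$ in (5), and put $a=n_k$ and $s=n_j-a$. It suffices to show that $s\le3a$, since then $2s\le\frac32n_j$.

Suppose $s>3a$. Let $k'$ be the first index with $n_{k'}\ge2a$, so that $k<k'\le j$. Put
$$A=2D_{k-1}+2\sum_{i=k}^{k'-1}l_i^2,\qquad B=2\sum_{i=k'}^jl_i^2.$$
Then $D_j=A+B+s^2$. Since $n_{k'-1}<2a$, definition (5) gives $D_{k'-1}\le A+a^2$, and the hypothesis gives $D_{k'-1}\le4a^2$. Choosing $k'$ in (5) therefore yields
$$D_j\le A+5a^2+B+(s-a)^2=D_j+2a(3a-s)<D_j,$$
a contradiction. ∎

**Lemma 5.** *For every sequence satisfying (4) and every $j\ge1$,*
$$\Phi_j:=2D_j+\frac1{n_j}\int_0^{n_j}X_j(\tau)\,d\tau\le3n_j^2.$$
*In particular, $D_j\le n_j^2$.*

*Proof.* The last assertion follows because $X_j\ge D_j$. For $j=1$, we have $n_1=2$ and $X_1\equiv4$, so equality holds.

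Let $j\ge2$, and assume the claim for smaller indices. All relations used below are homogeneous, so we normalize $n_{j-1}=1$. Write
$$l=l_j\in(0,1],\qquad X=X_{j-1},\qquad D=X(0),\qquad \eta=X(l)-D.$$
We must show $\Phi_j\le3(1+l)^2$.

Lemma 4 gives $0\le\eta\le\frac32l$. Concavity gives $\int_0^lX\ge lD+l\eta/2$, and monotonicity gives $\int_l^1X\ge(1-l)(D+\eta)$. Together with $2D+\int_0^1X\le3$, these imply
$$D\le1-\frac{2-l}{6}\,\eta,\qquad\int_l^1X\le3-(2+l)D-\frac{l\eta}2.\tag{7}$$
The second branch of (6) gives $D_j\le D+\eta+3l^2$.

*Case 1: $l\le\frac13$.* Use the second branch of (6) on $[0,1-l]$ and the first on $[1-l,1+l]$. Applying both parts of (7), and then $\eta\le\frac32l$, we obtain
$$
\begin{aligned}
(1+l)\Phi_j&\le2(1+l)(D+\eta+3l^2)+\int_l^1X+(l+l^2-2l^3)+2l(2D+2l^2)\\
&\le3+l+7l^2+8l^3+5lD+\big(2+\tfrac32l\big)\eta\\
&\le3+6l+7l^2+8l^3+\big(2-\tfrac16l+\tfrac56l^2\big)\eta\\
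&\le3+9l+\tfrac{27}4l^2+\tfrac{37}4l^3\\
&=3(1+l)^3-\tfrac14l^2(9-25l)\ \le\ 3(1+l)^3.
\end{aligned}
$$

In the remaining cases we use the first branch for the entire integral, which gives
$$\Phi_j\le8l^2+4D+2\eta.\tag{8}$$

*Case 2: $\frac13\le l\le\frac12$.* By (7) and (8),
$$\Phi_j\le8l^2+4+\tfrac23(1+l)\eta\le4+l+9l^2=3(1+l)^2-(3l-1)(1-2l),$$
and the subtracted product is nonnegative.

*Case 3: $\frac12\le l\le1$.* If $2D+2l^2\le(1+l)^2$, then $X_j\le(1+l)^2$ everywhere, and we are done. Otherwise $1-D<(1-l)^2/2$. By (7), $\eta\le6(1-D)/(2-l)$. Hence (8) gives
$$\Phi_j\le8l^2+4+\frac{4(1+l)(1-D)}{2-l}\le8l^2+4+(1-l)\frac{2(1-l^2)}{2-l}.$$
The last fraction is at most $\frac32\le5l-1$, and $8l^2+4+(1-l)(5l-1)=3(1+l)^2$. ∎

*Proof of Proposition 3.* Use induction on the size. A leaf has one selection. For a larger formula, Lemma 3 and induction on $j$ give $M_j\le D_j$. Lemma 5 then gives $M_p\le n_p^2$. The bound on changes follows from Lemma 2. ∎

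## 4 Other edge penalties

A jump can be charged in many ways besides truncation. We now determine which of them allow exact optimization on trees.

Fix a nonconstant function $\psi:\mathbb R\to[0,\infty)$ that is even, continuous and nondecreasing on $[0,\infty)$. Suppose it has finitely many pieces of degree at most two, with rational coefficients and breakpoints. Let $\mathrm{TREE}(\psi)$ be Problem (2) with rational PLQ node functions and with edge terms
$$w_e\,\psi\big((x_u-x_v)/\nu_e\big),$$
where the rational weights and scales $w_e,\nu_e>0$ are part of the input. Put
$$\theta=\sup\{t\ge0:\psi\text{ is convex on }[-t,t]\}.$$

**Theorem 3.**

1. *If $\theta=\infty$, or $\psi$ is constant on $[\theta,\infty)$, then $\mathrm{TREE}(\psi)$ is solvable in polynomial time.*
2. *If $\theta<\infty$ and $\psi$ is concave and piecewise linear on $[\theta,\infty)$, then it is solvable in time $L^{\mathcal O(\log n)}$, where $L$ is the input length.*
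3. *In all other cases it is NP-hard, even on trees of maximum degree three.*

Part 1 covers the Huber, capped $\ell_1$ and truncated quadratic penalties. It follows from Theorem 2, since $\psi$ is either convex or equal to $\min\{\psi+\delta_{[-\theta,\theta]},\psi(\theta)\}$. Part 2 covers, for example, $\min\{2|t|,|t|+1\}$ and is proved in Appendix A. Part 3 covers MCP, SCAD, Hampel's loss and the two-variance penalty $\min\{2t^2,t^2+1\}$.

Thus, unless all of NP can be solved in quasi-polynomial time, part 3 describes exactly the NP-hard penalties.

For part 3, write $\psi_\beta(t)=\psi(t)-\beta t$. Call $t$ a *corner* if $\psi_\beta'(t-)<0<\psi_\beta'(t+)$. Call it a *vertex of curvature* $\kappa\ne0$ if $\psi_\beta(t+s)=\psi_\beta(t)+\kappa s^2$ for all small $s$.

**Lemma 6.** *In the situation of part 3, there are rational numbers $\beta$ and $0\le t_A<t_B$ such that each of $t_A,t_B$ is a corner or a vertex, and $t_A$ is a local minimizer of $\psi_\beta$.*

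*Proof.* Count $0$ as a breakpoint. Call $\beta>0$ generic if it is not a one-sided derivative at any breakpoint. Wherever $\psi'$ crosses a generic $\beta$ upward, there is a corner or a vertex of positive curvature.

Suppose $\psi$ has a strictly concave piece. Choose a rational $t_B>0$ inside it such that $\beta=\psi'(t_B)$ is generic. The derivative is nonpositive to the left of $0$ and exceeds $\beta$ just to the left of $t_B$. This gives $t_A\in[0,t_B)$.

Otherwise all pieces are convex, so $\theta>0$ and $\psi'(\theta+)<\psi'(\theta-)$. Since part 2 does not apply, $\psi'$ increases somewhere on $(\theta,\infty)$. Its first increase starts from a value $b$ with $0\le b\le\psi'(\theta+)$. A generic rational $\beta$ slightly larger than $b$ is crossed upward both in $[0,\theta)$ and in $(\theta,\infty)$. ∎

*Proof of Theorem 3, part 3.* If $t_B$ is a local minimizer of $\psi_\beta$, put $P=0$. Otherwise it has curvature $\kappa_B<0$, and we put $P=2|\kappa_B|$. For $k\in\{A,B\}$, let $g_k=1$ at a corner and $g_k=\kappa_k/(P+\kappa_k)$ at a vertex. Define
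$$G_k(x,y)=\psi_\beta(y-x)-\psi_\beta(t_k)+Px^2-Pg_k(y-t_k)^2.$$

Near $(0,t_k)$, this function equals $(P+\kappa_k)(x-g_k(y-t_k))^2$ at a vertex. At a corner, it vanishes when $x=y-t_k$ and is at least a positive multiple of $|x-(y-t_k)|$. Hence there is a rational $\rho\in(0,(t_B-t_A)/2)$ such that, for $|x|,|y-t_k|\le\rho$,
$$G_k(x,y)\ge0,\quad\text{with equality exactly when }x=g_k(y-t_k).\tag{9}$$
Also $g_At_A\ne g_Bt_B$. For $P=0$ this is $t_A\ne t_B$, and for $P>0$ we have $g_Bt_B<0\le g_At_A$.

Take a Subset Sum instance with positive integers $a_1,\dots,a_q$, total $S$ and target $0\le b\le S$. Let $\nu_i=1+\epsilon a_i$, where $\epsilon S$ is a sufficiently small positive constant depending only on $\psi$. Build the path $x_0,y_1,x_1,\dots,y_q,x_q$. Require $|x_i|\le\rho/2$, and require $y_i$ to lie in one of the two intervals $Y_k=[t_k-\rho/2,t_k+\rho/2]$. Let $k(i)$ index that interval. Fix
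$$x_0=0,\qquad x_q=-\epsilon\big(g_At_A(S-b)+g_Bt_Bb\big),$$
and minimize
$$\sum_{i=1}^q\Big(G_{k(i)}(x_{i-1},y_i)+G_{k(i)}(x_i/\nu_i,\,y_i/\nu_i)\Big).\tag{10}$$

For small $\epsilon S$, all arguments are in the range of (9). Thus (10) is nonnegative, and it vanishes exactly when, for every $i$,
$$y_i=t_{k(i)}+x_{i-1}/g_{k(i)},\qquad x_i=x_{i-1}-\epsilon a_i\,g_{k(i)}t_{k(i)}.$$
For small $\epsilon S$, these equations respect the interval restrictions for every choice of the $k(i)$. The minimum is therefore zero exactly when some subset of the $a_i$ sums to $b$.

It remains to express (10) as an instance of $\mathrm{TREE}(\psi)$. Its edge terms are $\psi(y_i-x_{i-1})$ and $\psi((y_i-x_i)/\nu_i)$. Each $x_i$ carries a convex quadratic on an interval. Each $y_i$ carries one quadratic on $Y_A$ and another on $Y_B$, both with leading coefficient at least $-2P$.

If $P>0$, attach to $y_i$ a leaf fixed at $-Rt_B$, using the scale $R$ and the weight $2PR^2/|\kappa_B|$. For a large constant $R$, the argument $t_B+y_i/R$ stays in the concave piece for all $y_i\in Y_A\cup Y_B$. The new edge then contributes a quadratic with leading coefficient $-2P$. Subtracting it from the node cost leaves the objective unchanged and makes both node quadratics convex.

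In either case, call the resulting convex quadratics $H_A$ and $H_B$. For large $\Lambda$, the function
$$\min\{H_A+\delta_{Y_A},\Lambda\}+\min\{H_B+\delta_{Y_B},\Lambda\}-\Lambda$$
equals $H_k$ on $Y_k$ and $\Lambda$ elsewhere. The cost at every node and edge has a lower bound of polynomial bit length that is independent of $\Lambda$. Hence a value of $\Lambda$ of polynomial bit length gives positive cost to every solution with some $y_i\notin Y_A\cup Y_B$. ∎

## 5 Conclusions

Adding indicators to the edges of a tree raises the worst-case number of pieces of the parametric cost from linear to exactly quadratic order. Sparsity, outliers and jumps can therefore be estimated together, exactly and in polynomial time. For this it is essential that a jump removes the quadratic coupling: the two-variance penalty, which only weakens it, is already NP-hard.

Two questions remain. Proposition 1 bounds the size of the parametric cost, so it does not rule out an algorithm faster than $\mathcal O(n^3)$. We also do not know whether the quasi-polynomial bound in Theorem 3 can be made polynomial.

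## A Proof of Theorem 3, part 2

The cost of an edge $e$ can be written as $\psi_e=\min\{h_e,\ell_{e,1},\dots,\ell_{e,r}\}$, where $r$ depends only on $\psi$. Here $h_e$ is the restriction of $\psi_e$ to $[-\theta_e,\theta_e]$, with $\theta_e=\nu_e\theta$. Each *tail* $\ell_{e,j}$ is affine on $[\theta_e,\infty)$ or on $(-\infty,-\theta_e]$, and is infinite elsewhere.

A *cover* of $f$ is a partition of $\mathbb R$ into intervals, each with a convex PLQ label $F\ge f$ that equals $f$ on its interval. The sum and smoothing constructions of Section 3.2 apply to covers. All labels below have $\mathcal O(L)$ pieces, as in Theorem 2.

If $R$ functions have covers with $K$ intervals in total, their minimum has a cover with $\mathcal O(RKL)$ intervals, computable in polynomial time. To see this, split the line at all $\mathcal O(KL)$ endpoints and breakpoints. On each part, apply Lemma 1 to the lower envelope of at most $R$ quadratics.

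**One heavy path.** Partition $T$ into paths by joining each non-leaf node $u$ to a largest subtree among $\mathrm{par}(u)$. Any route from a leaf to the root meets $\mathcal O(\log n)$ of these paths. We process them from the leaves upward.

Let $v_1,\dots,v_p$ be one path, starting at a leaf. Unless it ends at the root, we let $v_p$ be a cost-free copy of the node to which it attaches, so that its last parametric cost is its outgoing message. Index the edge $v_iv_{i+1}$ by $i$.

Let $U_i$ be the sum of the terms at $v_i$ and the messages entering $v_i$ from other paths. Suppose the covers of the $U_i$ have $K$ intervals in total. The recursion is
$$f_1=U_1,\qquad f_{i+1}=U_{i+1}+f_i\,\square\,\psi_i.$$
We construct sets $\Xi_i$ of size $\mathcal O(pK)$ such that
$$
f_i\,\square\,\psi_i=\min\{f_i\,\square\,h_i,\ T_{i,1},\dots,T_{i,r}\},\qquad T_{i,j}(\alpha)=\min_{\xi\in\Xi_i}\{f_i(\xi)+\ell_{i,j}(\alpha-\xi)\}.\tag{11}
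$$

Assume this has been done for all indices below $i$, and set $T_{0,j}=0$. Unrolling (11) gives $f_i=\min_{0\le k<i,\,j}f_i^{k,j}$, where
$$
f_i^{k,j}(x_i)=\min_{x_{k+1},\dots,x_{i-1}}\Big\{T_{k,j}(x_{k+1})+\sum_{q=k+1}^iU_q(x_q)+\sum_{q=k+1}^{i-1}h_q(x_{q+1}-x_q)\Big\}.\tag{12}
$$

For $k\ge1$, the function $T_{k,j}$ is a minimum of parallel affine functions on nested half-lines. It has a cover with at most $|\Xi_k|+1$ intervals, labeled by those functions. Sums and smoothing then give a cover of $f_i^{k,j}$ with $\mathcal O(pK)$ intervals.

Each label of this cover is the value function of (12) with $T_{k,j}$ and every $U_q$ replaced by one of their labels. From left to right, the interval used in each $U_q$ never moves backward. Hence at most $K$ different tuples of labels of the $U_q$ occur.

For each such tuple, form a *relaxed program* by replacing $T_{k,j}$ with the linear function of the same slope on all of $\mathbb R$. Let $F$ be its value function. It is convex PLQ, and it is never $-\infty$ because the $h_q$ have bounded domains. For every slope $b$ of a tail of edge $i$, put into $\Xi_i$ the smallest and the largest minimizer of $F(\xi)-b\xi$, whenever they exist. There are $\mathcal O(p)$ pairs $(k,j)$, so $|\Xi_i|=\mathcal O(pK)$.

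**Proof of (11).** The right side is clearly at least the left side. For the converse, fix $\alpha$ and a tail of slope $b$ on $[\theta_i,\infty)$. Tails on the other side are symmetric. Suppose this tail gives a finite value, and let $\xi^\star$ be the largest minimizer of $f_i(\xi)-b\xi$ subject to $\xi\le\alpha-\theta_i$. It exists because the objective is lower semicontinuous, piecewise quadratic and bounded below on this half-line.

If $\xi^\star=\alpha-\theta_i$, then $f_i\,\square\,h_i$ gives a value that is no larger. Otherwise we show that $\xi^\star\in\Xi_i$.

Choose the smallest $k$ for which $f_i(\xi^\star)=f_i^{k,j}(\xi^\star)$ for some $j$. Take the label of $f_i^{k,j}$ at $\xi^\star$ and an optimal vector $x$ of its program. If $k\ge1$, then $x_{k+1}$ is interior to the half-line of the label of $T_{k,j}$. Otherwise the difference across edge $k$ would be $\pm\theta_k$, where $h_k$ costs no more than the tail, and a smaller $k$ would attain the value.

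Near $x$, the objective of this program therefore differs from the relaxed objective by a constant. Moreover, the former is everywhere at least $f_i(x_i)$, with equality at $x$. It follows that $x$ is a local minimizer of the relaxed objective minus $bx_i$, and that no nearby minimizer has a larger last coordinate. By convexity, both statements hold globally. Thus $\xi^\star\in\Xi_i$, which proves (11).

**Running time.** Taking the minimum of the functions (12) yields a cover of $f_p$ with $L^{\mathcal O(1)}K$ intervals. So the size of the largest cover grows by a factor $L^{\mathcal O(1)}$ at each level of paths.

Each point of $\Xi_i$ is determined by a relaxed program, whose data include no point of $\Xi_k$ from the same path. Each value $f_i(\xi)$ is the optimum of a convex quadratic program formed from $\xi$ and the input. By the bounds in the proof of Theorem 2, bit lengths also grow by at most a factor $L^{\mathcal O(1)}$ per level.

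There are $\mathcal O(\log n)$ levels, so the total time is $L^{\mathcal O(\log n)}$. An optimal solution is recovered from the labels as in Theorem 2. ∎
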